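# Finding Small Programs under Strong, Uniform, and Other Notions of Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Notions of equivalence for answer-set programs serve to replace a program by a simpler one. The cost of checking a proposed replacement is well understood. We determine the cost of finding a good one, for propositional programs under Woltran's $\langle\mathcal H,\mathcal B\rangle$-equivalence without projection. Minimizing a disjunctive program is $\Sigma^P_3$-complete under uniform and under ordinary equivalence. The same holds whenever at least $n^\delta$ of the $n$ atoms, for a fixed $\delta>0$, are barred from the heads or from the bodies of the context. The problem is $\Sigma^P_2$-complete if only $O(\log n)$ atoms are barred, and for normal programs under all alphabets. In each case, and for every $0<\varepsilon<1/2$, it is just as hard to distinguish programs of size $N$ that have an equivalent of size at most $N^\varepsilon$ from those whose equivalents all need $N^{1-\varepsilon}$ rules. As a special case, DNF minimization is $\Sigma^P_2$-hard to approximate within $N^{1-\varepsilon}$. In contrast, if the output may use new hidden atoms, a size polynomial in $n$ and the optimum is reached in expected polynomial time with a $\Sigma^P_2$ oracle.

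## 1 Introduction

Lifschitz, Pearce, and Valverde (2001) introduced strong equivalence in order to simplify one part of a logic program without inspecting the rest. Weaker notions, such as uniform equivalence (Eiter and Fink 2003), permit more simplifications when something is known about the rest. Woltran (2008) unified these notions by means of two alphabets: programs are $\langle\mathcal H,\mathcal B\rangle$-equivalent if they have the same answer sets in every context whose head atoms are from $\mathcal H$ and whose body atoms are from $\mathcal B$. He named program simplification as a prospective application.

The complexity of *checking* these equivalences is known in detail (Eiter et al. 2007; Woltran 2008; Truszczyński and Woltran 2009). There are also sound simplification rules (Eiter et al. 2004; Lin and Chen 2007) and a method for generating minimal strongly equivalent programs (Cabalar et al. 2007). These results do not say how well an optimizer can do. We therefore study the following problem.

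> Given a program $P$ and alphabets $\mathcal H,\mathcal B$, find an $\langle\mathcal H,\mathcal B\rangle$-equivalent program that is as small as possible, or at least not much larger.

The closest earlier results concern classical logic. Umans (2001) proved that DNF minimization is $\Sigma^P_2$-complete, which covers positive programs under strong equivalence. He also proved that it is $\Sigma^P_2$-hard to approximate within $N^\gamma$ for a fixed $\gamma>0$ (Umans 1999). For unrestricted formulas, see Buchfuhrer and Umans (2011) and Jaakkola (2026).

Our main contribution is a classification of program minimization by the number of atoms outside $\mathcal H\cap\mathcal B$. For disjunctive programs, the problem is $\Sigma^P_2$-complete when this number is logarithmic and $\Sigma^P_3$-complete when it is polynomially large. For positive programs the same holds with the atoms outside $\mathcal H$. For normal programs the problem is always $\Sigma^P_2$-complete.

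All these lower bounds hold for approximation within $N^{1-\varepsilon}$, where $N$ is the size of the input program. The exponent is optimal, since returning the input achieves ratio $N$ whenever the optimum is nonzero. We know of no earlier proof of this exponent at the second level, even for DNFs.

There are two consequences for optimizers. First, unless the polynomial hierarchy collapses, no polynomial-time optimizer for uniform or ordinary equivalence can guarantee a size polynomial in the optimum, even with free access to an equivalence checker. Second, this obstacle depends on keeping the vocabulary. A randomized optimizer with a $\Sigma^P_2$ oracle that may introduce hidden atoms reaches size $O(n(\mathrm{opt}+n))$ on $n$ atoms.

## 2 Background

Let $\mathcal U$ be a finite nonempty universe of atoms, and let $n=|\mathcal U|$. A *rule* $r$ has the form $H(r)\leftarrow B^+(r),\mathit{not}\,B^-(r)$, where the three sets of atoms are not all empty and the head is read disjunctively. A *program* is a finite set of rules. It is *positive* if all $B^-(r)$ are empty, *normal* if all heads have at most one atom, and *Horn* if it is both. Its *size* $\|P\|$ is the number of atom occurrences. We identify a set of atoms with the corresponding set of facts.

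The reduct of $P$ with respect to $Y\subseteq\mathcal U$ is
$$P^Y=\{H(r)\leftarrow B^+(r)\mid r\in P,\ B^-(r)\cap Y=\emptyset\}.$$
The set $Y$ is an *answer set* of $P$, written $Y\in\mathcal{AS}(P)$, if it is a minimal model of $P^Y$. The symbol $\subset$ denotes proper inclusion.

For $\mathcal H,\mathcal B\subseteq\mathcal U$, let $\mathcal C_{\langle\mathcal H,\mathcal B\rangle}$ be the class of programs with head atoms in $\mathcal H$ and body atoms in $\mathcal B$. We write $P\equiv_{\langle\mathcal H,\mathcal B\rangle}Q$ if $\mathcal{AS}(P\cup R)=\mathcal{AS}(Q\cup R)$ for all $R$ in this class. Strong, uniform, and ordinary equivalence are the cases $\langle\mathcal U,\mathcal U\rangle$, $\langle\mathcal U,\emptyset\rangle$, and $\langle\emptyset,\emptyset\rangle$ (Woltran 2008).

A model $Y$ of $P$ is *$\mathcal H$-total* if no model $Z\subset Y$ of $P^Y$ has $Z\cap\mathcal H=Y\cap\mathcal H$.

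**Proposition 1** (Woltran 2008, Theorems 2 and 3). *Two positive programs are $\langle\mathcal H,\mathcal B\rangle$-equivalent iff they have the same $\mathcal H$-total models. Deciding $\langle\mathcal H,\mathcal B\rangle$-equivalence is in $\Pi^P_2$, and in $\mathrm{coNP}$ for normal programs.*

Write $X\preceq Z$ if $X\cap\mathcal H\subseteq Z$ and $Z\cap\mathcal B\subseteq X$. For $R\in\mathcal C_{\langle\mathcal H,\mathcal B\rangle}$, a rule of $R^Y$ violated by $Z$ is then also violated by $X$. Hence
$$X\models R^Y\text{ and }X\preceq Z\quad\text{imply}\quad Z\models R^Y.\tag{1}$$

We say that $P$ *blocks* a pair $(X,Y)$ with $X\subseteq Y$ if $Y\not\models P$, or if some model $Z\subset Y$ of $P^Y$ satisfies $X\preceq Z$ or $Y\preceq Z$. The next lemma restates Woltran's characterization in a form without maximality conditions; see also Fink (2011).

**Lemma 1.**

1. *For $R\in\mathcal C_{\langle\mathcal H,\mathcal B\rangle}$, we have $Y\in\mathcal{AS}(P\cup R)$ iff $Y\models R$ and $P$ blocks no pair $(X,Y)$ with $X\models R^Y$.*
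2. *$P\equiv_{\langle\mathcal H,\mathcal B\rangle}Q$ holds iff $P$ and $Q$ block the same pairs.*

*Proof.* Let $Y\in\mathcal{AS}(P\cup R)$, so that $Y\models P\cup R$. If a pair $(X,Y)$ with $X\models R^Y$ were blocked through some $Z$, then (1) would give $Z\models(P\cup R)^Y$, contradicting minimality. Conversely, assume the condition in Item 1. Since $(Y,Y)$ is not blocked, $Y\models P$. A model $X\subset Y$ of $(P\cup R)^Y$ would give a pair blocked through $Z=X$. Thus $Y$ is an answer set.

The if-direction of Item 2 follows. For the converse, consider the context
$$R=(X\cap\mathcal H)\cup\{a\leftarrow b\mid a\in Y\cap\mathcal H,\ b\in(Y\setminus X)\cap\mathcal B\}.$$
A set $Z\subseteq Y$ satisfies $R$ iff $X\preceq Z$ or $Y\preceq Z$. Thus $P$ blocks $(X,Y)$ iff $Y\notin\mathcal{AS}(P\cup R)$, and likewise for $Q$. ∎

## 3 The Minimization Problem

**Definition 1.** The *minimization problem* asks, given $\mathcal U,\mathcal H,\mathcal B$, a program $P$, and a number $K$, whether some program $Q$ over $\mathcal U$ satisfies $Q\equiv_{\langle\mathcal H,\mathcal B\rangle}P$ and $\|Q\|\le K$. The least size of an equivalent program is denoted by $\mathrm{opt}(P)$. In minimization *of normal (positive, Horn) programs*, both $P$ and $Q$ must belong to that class.

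All our membership and hardness proofs also apply if $K$ bounds the number of rules.

**Example 1.** Woltran (2008) considers the program
$$P=\{a\leftarrow\mathit{not}\,b;\ \ b\leftarrow\mathit{not}\,a;\ \ a\leftarrow b\}$$
of size 6. It is uniformly equivalent to $\{a\leftarrow\}$, so $\mathrm{opt}(P)=1$ under uniform equivalence. If $b\in\mathcal H$ and $a\in\mathcal B$, the context $\{b\leftarrow a\}$ separates the two programs. Then $\mathrm{opt}(P)>1$, since no other program of size at most 1 has the answer set $\{a\}$. ⋄

To describe how the complexity depends on the alphabets, we fix them for each size of the universe.

**Definition 2.** A *scheme* assigns to each $n$, in time polynomial in $n$, a universe $\mathcal U_n$ of $n$ atoms and alphabets $\mathcal H_n,\mathcal B_n\subseteq\mathcal U_n$. Minimization *under the scheme* is the restriction to these universes and alphabets. We put
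$$d(n)=|\mathcal U_n\setminus(\mathcal H_n\cap\mathcal B_n)|,\qquad h(n)=|\mathcal U_n\setminus\mathcal H_n|.$$

**Definition 3.** A minimization problem is *gap-hard* for a complexity class if the following holds for every language $L$ in the class and every $0<\varepsilon<1/2$. From a string $I$ one can compute in polynomial time an instance $(\mathcal U,\mathcal H,\mathcal B,P)$, with $N=\|P\|$ and $2\le|\mathcal U|\le N^\varepsilon$, such that:

- if $I\in L$, some $Q\equiv_{\langle\mathcal H,\mathcal B\rangle}P$ has size at most $N^\varepsilon$;
- if $I\notin L$, every $Q\equiv_{\langle\mathcal H,\mathcal B\rangle}P$ has at least $N^{1-\varepsilon}$ rules.

For a restricted class of programs, $P$ and the program $Q$ of the first item must belong to the class. The second item always ranges over all disjunctive programs.

Gap-hardness implies hardness in the usual sense: take $\varepsilon=1/3$ and $K=\lfloor N^{1/3}\rfloor$. The upper bounds are easy.

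**Proposition 2.** *Minimization is in $\Sigma^P_3$. It is in $\Sigma^P_2$ for normal programs, for disjunctive programs under schemes with $d(n)=O(\log n)$, and for positive programs under schemes with $h(n)=O(\log n)$.*

*Proof.* Unless $P$ itself meets the bound, guess $Q$, which has polynomial size, and check equivalence. Proposition 1 settles the general and the normal case.

In the definition of blocking, $Z$ agrees with $X$ or with $Y$ on $\mathcal H\cap\mathcal B$. There are thus at most $2^{d(n)+1}$ candidates for $Z$. If $d(n)=O(\log n)$, blocking is decidable in polynomial time, and equivalence is in $\mathrm{coNP}$ by Lemma 1.

Similarly, $\mathcal H$-totality can be checked by inspecting $2^{h(n)}$ sets. Proposition 1 then settles the positive case. ∎

## 4 Lower Bounds for Minimization

We proceed in three steps. We first turn a quantified statement into a covering problem with a large gap. We then express that problem by a DNF on a restricted domain and amplify the gap. Finally, we translate the DNF into programs.

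Throughout the section, fix $k\in\{1,2\}$, a language $L\in\Sigma^P_{k+1}$, and an integer $c\ge1$. There are a $\Pi^P_k$ predicate $\psi$ and a polynomial $p$ such that $I\in L$ iff $\psi(I,x)$ holds for some $x\in\{0,1\}^{p(|I|)}$. Let $\ell$ be the least power of two with
$$\ell\ge\max\{|I|,\ p(|I|),\ 2^c\}.$$
We let $\psi$ ignore surplus bits, so that $x$ ranges over $\{0,1\}^\ell$.

Call a quantity *small* if it is bounded by a polynomial in $\ell$ that does not depend on $c$. In particular, $c$ and $2^c$ are small.

### 4.1 A Covering Problem

The idea of encoding the existential witness so that a set determines a short list of candidates is due to Umans (1999), who used dispersers. We use the powering code of Alon et al. (1992).

Put $m=4\ell^4$, $D=m/\ell$, and $[m]=\{1,\dots,m\}$.

**Lemma 2.** *There is a family $\mathcal A$ of subsets of $[m]$, depending on $I$ and $\ell$, with the following properties.*

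1. *$\mathcal A$ is closed under subsets and contains all sets with at most $D$ elements.*
2. *If $I\in L$, then $[m]$ is the union of two members of $\mathcal A$.*
3. *If $I\notin L$, then every member of $\mathcal A$ has at most $D$ elements.*
4. *Given $I$, $\ell$ in unary, and $A$, deciding $A\in\mathcal A$ is in $\Pi^P_k$.*

*Proof.* Let $\mathbb F$ be the field with $q=2\ell^2$ elements. View its elements as vectors over $\mathbb F_2$, and identify $[m]$ with $\mathbb F\times\mathbb F$. For $x\in\mathbb F_2^\ell$, put $f_x(\alpha)=\sum_{i=1}^\ell x_i\alpha^{i-1}$. Define $E(x)\in\mathbb F_2^m$ by letting $E(x)_{(\alpha,\beta)}$ be the inner product of $f_x(\alpha)$ and $\beta$.

The map $E$ is linear and computable in time polynomial in $\ell$. For $x\ne0$, the average of $(-1)^{E(x)_j}$ over $j\in[m]$ equals the fraction of $\alpha$ with $f_x(\alpha)=0$. This is at most $\ell/q=1/(2\ell)$.

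Let $A\in\mathcal A$ iff $|A|\le D$, or $E(x)$ is constant on $A$ for some $x$ satisfying $\psi(I,x)$. Items 1 and 3 are immediate. For Item 2, choose $x$ with $\psi(I,x)$ and take the positions of the zeros and of the ones of $E(x)$.

For Item 4, let $|A|>D$, and let $S$ be the subspace of all $x$ for which $E(x)$ vanishes on $A$. For fixed $j$, the average of $(-1)^{E(x)_j}$ over $x\in S$ is 0 or 1, and it is 1 if $j\in A$. Therefore
$$\frac1\ell<\frac{|A|}m\le\frac1{m|S|}\sum_{x\in S}\sum_{j\in[m]}(-1)^{E(x)_j}\le\frac1{|S|}+\frac1{2\ell},$$
so $|S|<2\ell$. The vectors $x$ for which $E(x)$ equals 1 throughout $A$ form a coset of $S$ or the empty set.

Gaussian elimination thus lists all $x$ with $E(x)$ constant on $A$, and there are fewer than $4\ell$ of them. The disjunction of the corresponding statements $\psi(I,x)$ is again a $\Pi^P_k$ statement. ∎

### 4.2 DNFs on a Restricted Domain

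A *term* is a consistent, possibly empty, conjunction of literals. For a DNF $F$ over variables $V$ and a set $G$ of assignments to $V$, let $\mathrm{dnf}_G(F)$ be the least number of terms in a DNF over $V$ that agrees with $F$ on $G$.

**Lemma 3.** *From $I$ one can compute in polynomial time a small set $V$ of variables, a DNF $F$ over $V$ with $\ell^c$ terms, and a CNF $\Theta$ of small size that describes a set $G$ of assignments to $V$ as follows:*

- *for $k=1$, $\Theta$ is over $V$, and $G$ is its set of models;*
- *for $k=2$, $\Theta$ has further variables $W$, and $g\in G$ iff no assignment $u$ to $W$ makes $\Theta(g,u)$ true.*

*Moreover, $\mathrm{dnf}_G(F)\le2^c$ if $I\in L$, and $\mathrm{dnf}_G(F)=\ell^c$ if $I\notin L$.*

*Proof.* By Lemma 2, there is a predicate $\theta$ such that $A\notin\mathcal A$ iff $\theta(A,z)$ holds for some bit string $z$ of a fixed small length. Here $A$ is given by its characteristic vector $y_1,\dots,y_m$. For $k=1$, the Cook–Levin theorem lets us take $\theta$ to be a CNF of small size. For $k=2$, $\theta$ is a $\mathrm{coNP}$ predicate.

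*One component.* Take the variables $y_1,\dots,y_m$ and $m$ disjoint copies $z_1,\dots,z_m$ of the block $z$. Let $G_0$ consist of the assignments $(A,z_1,\dots,z_m)$ such that
$$|A|\le1\qquad\text{or}\qquad\theta(A,z_j)\text{ holds for every }j\in A.$$
Call a point of $G_0$ *light* if $|A|\le1$, and *heavy* otherwise. Every heavy point has $A\notin\mathcal A$. For $k=1$, the set $G_0$ is defined by the clauses
$$\neg y_i\vee\neg y_j\vee C(y,z_j)\qquad(i\ne j,\ C\text{ a clause of }\theta).$$

For $S\subseteq[m]$, let $t_S=\bigwedge_{i\notin S}\neg y_i$, which expresses $A\subseteq S$. Suppose $S_1,\dots,S_r\in\mathcal A$ cover $[m]$. Then $t_{S_1}\vee\dots\vee t_{S_r}$ is true at all light points. It is false at all heavy points, because $\mathcal A$ is closed under subsets. Let $F_0$ be this DNF for a fixed partition of $[m]$ into $\ell$ sets of size $D$.

*The product.* Let $V$ consist of $c$ disjoint copies of these variables, and let $G=G_0^c$. Obtain $F$ by multiplying out the conjunction of the $c$ copies of $F_0$. It has $\ell^c$ distinct terms, and it holds at a point of $G$ iff all components of that point are light.

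For $k=1$, let $\Theta$ consist of the $c$ copies of the clauses above. For $k=2$, non-membership in $G$ is in $\mathrm{NP}$, uniformly in $I$, $\ell$, and $c$, and the Cook–Levin theorem yields $\Theta$. In both cases $\Theta$ has small size.

If $I\in L$, use in each component the cover by two members of $\mathcal A$. This shows $\mathrm{dnf}_G(F)\le2^c$.

*The lower bound.* Let $I\notin L$. Define a distribution $\mu$ on light points by choosing $A=\{j\}$ with $j$ uniform, and all bits of $z_1,\dots,z_m$ uniformly and independently. Write $\mu(t)$ for the probability that the term $t$ holds. We claim that
$$\mu(t)\le1/\ell\quad\text{for every term }t\text{ that is false at all heavy points.}\tag{2}$$

If $t$ contains a positive literal $y_i$, then $\mu(t)\le1/m\le1/\ell$. Otherwise, let $S$ be the set of all $j$ such that $\neg y_j$ does not occur in $t$. Let $T$ be the set of those $j\in S$ for which $t$ mentions a variable of $z_j$. Then
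$$\mu(t)\le\frac{|S|}{m}\,2^{-|T|}.$$

Suppose that $A=S\setminus T$ has more than $D$ elements. Then $A\notin\mathcal A$, so $\theta(A,z)$ holds for some $z$. Put $z_j=z$ for all $j\in A$; the term $t$ mentions none of these blocks. Choose the other blocks in accordance with $t$. The result is a heavy point satisfying $t$, a contradiction. Hence $|S|\le D+|T|\le D\,2^{|T|}$, and $\mu(t)\le D/m=1/\ell$. This proves (2).

Now let $F'$ agree with $F$ on $G$. It is true on the support of the product distribution $\mu^c$, so the probabilities of its terms sum to at least 1. Consider a term $t=t_1\wedge\dots\wedge t_c$ of $F'$, split by components, that holds at some point of this support.

If some $t_i$ held at a heavy point, we could substitute that point for the $i$-th component. We would obtain a point of $G$ satisfying $F'$ but not $F$. Thus (2) applies to each $t_i$, and $\mu^c(t)\le\ell^{-c}$. Consequently $F'$ has at least $\ell^c$ terms. ∎

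The separate copies $z_j$ are essential for $k=1$. With a single copy, the negated clauses of $\theta$ would themselves distinguish light from heavy points.

### 4.3 From DNFs to Programs

For each variable $v$, introduce atoms $v$ and $\bar v$, standing for the literals $v$ and $\neg v$. For a term $t$, let $[t]$ be the set of atoms standing for its literals. We use the same notation for an assignment $g$, viewed as a term, and for the negation $\neg C$ of a clause. Let
$$\mathit{Gen}=\{v\vee\bar v\leftarrow;\ \ \leftarrow v,\bar v\mid v\in V\}.$$
In each construction below, $a$ and $s$ are further atoms, and $\mathcal U_0\subseteq\mathcal U$ is the set of atoms that the construction uses.

**Definition 4.** A map $F\mapsto P(F)$ from DNFs over $V$ to programs is *faithful* for $\langle\mathcal H,\mathcal B\rangle$ if:

- (a) $P(F)\equiv_{\langle\mathcal H,\mathcal B\rangle}P(F')$ whenever $F$ and $F'$ agree on $G$;
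- (b) every $Q\equiv_{\langle\mathcal H,\mathcal B\rangle}P(F)$ has at least $\mathrm{dnf}_G(F)$ rules.

Condition (b) concerns arbitrary programs $Q$. We always derive it from the following lemma.

**Lemma 4.** *Let $X_0\subseteq Y_0$ contain no atom $v$ or $\bar v$ with $v\in V$. Put $X_g=[g]\cup X_0$ and $Y_g=[g]\cup Y_0$. Suppose that, for all $g\in G$,*
$$X_g\not\models Q^{Y_g}\quad\text{iff}\quad g\models F.$$
*Then $Q$ has at least $\mathrm{dnf}_G(F)$ rules.*

*The hypothesis holds in particular if $X_0\subset Y_0$ and, for each $g\in G$, we have $Y_g\in\mathcal{AS}(Q\cup[g])$ when $g\models F$, and $X_g\models Q$ when $g\not\models F$.*

*Proof.* The set $X_g$ violates the reduct of a rule $r$ iff
$$B^+(r)\subseteq X_g,\qquad H(r)\cap X_g=\emptyset,\qquad B^-(r)\cap Y_g=\emptyset.$$
Each atom occurrence in $r$ contributes a condition that is either independent of $g$ or a literal over $V$. So the conjunction is unsatisfiable or equivalent to a term. The disjunction of these terms agrees with $F$ on $G$.

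For the last claim, $Y_g\in\mathcal{AS}(Q\cup[g])$ implies $X_g\not\models Q^{Y_g}$ by minimality. Also, $X_g\models Q$ implies $X_g\models Q^{Y_g}$, since $Q^{Y_g}\subseteq Q^{X_g}$. ∎

Note that an answer set of $Q$ containing $[g]$ is also an answer set of $Q\cup[g]$.

Our first translation works for all alphabets at once.

**Lemma 5.** *Let $k=1$ and*
$$P_1(F)=\mathit{Gen}\cup\{\leftarrow[\neg C]\mid C\in\Theta\}\cup\{a\leftarrow[t]\mid t\in F\}.$$
*Then $P_1$ is faithful for all alphabets. So is its normal variant, in which each $v\vee\bar v\leftarrow$ is replaced by $v\leftarrow\mathit{not}\,\bar v$ and $\bar v\leftarrow\mathit{not}\,v$.*

*Proof.* In either variant, let $M$ be the part of the program that does not depend on $F$. Suppose $Y\models M$ and $X\subseteq Y$ satisfies $M^Y$. Then, on the atoms $v,\bar v$, both $X$ and $Y$ coincide with $[g]$ for the same $g\in G$. The remaining rules merely require $a$ if $g\models F$. Hence the blocked pairs depend only on the values of $F$ on $G$, and Lemma 1 gives (a).

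For $g\in G$, the program has the answer set $[g]\cup\{a\}$ if $g\models F$, and the answer set $[g]$ otherwise. Every equivalent $Q$ has these answer sets too, since the empty context is always allowed. Lemma 4 with $X_0=\emptyset$ and $Y_0=\{a\}$ gives (b). ∎

For $k=2$, we test membership in $G$ by the saturation technique of Eiter and Gottlob (1995). Let
$$S=\{s\}\cup\{w,\bar w\mid w\in W\},\qquad \mathit{Sat}=\{w\leftarrow s;\ \ \bar w\leftarrow s\mid w\in W\}.$$
We need one translation for atoms outside $\mathcal H$ and another for atoms in $\mathcal H\setminus\mathcal B$.

**Lemma 6.** *Let $k=2$, and let $P_2(F)$ be the positive program*
$$\mathit{Gen}\cup\mathit{Sat}\cup\{w\vee\bar w\leftarrow\mid w\in W\}\cup\{s\leftarrow[\neg C]\mid C\in\Theta\}\cup\{a\leftarrow s,[t]\mid t\in F\}.$$
*If $\mathcal U_0\cap\mathcal H=\emptyset$, then $P_2$ is faithful.*

*Proof.* Every model contains $[g]$ for exactly one $g$. A model containing $s$ contains $S$. A model without $s$ contains $[g]\cup[u]$ for some $u$ that makes $\Theta(g,u)$ true, and every such set is itself a model. The minimal models are therefore:

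- for $g\notin G$, the sets $[g]\cup[u]$ with $\Theta(g,u)$ true;
- for $g\in G$, the set $[g]\cup S\cup\{a\}$ if $g\models F$, and the set $[g]\cup S$ otherwise.

They depend only on the values of $F$ on $G$. Since $\mathcal U_0\cap\mathcal H=\emptyset$, a set $Y$ is an $\mathcal H$-total model iff $Y\setminus\mathcal H$ is a minimal model. Proposition 1 thus gives (a).

The minimal models are the answer sets, so Lemma 4 with $X_0=S$ and $Y_0=S\cup\{a\}$ gives (b). ∎

This translation fails under uniform equivalence, because the context can add the fact $s$ and expose the values of $F$ outside $G$. In the next translation, those values affect only non-maximal proper submodels of the reduct.

**Lemma 7.** *Let $k=2$, and let $P_3(F)$ consist of $\mathit{Gen}$, $\mathit{Sat}$, and the rules*
$$\begin{aligned}
&w\vee\bar w\leftarrow a,\qquad a\leftarrow w,\qquad a\leftarrow\bar w&&(w\in W),\\
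&s\leftarrow a,[\neg C]&&(C\in\Theta),\\
&a\leftarrow[t]&&(t\in F),\\
&a\leftarrow s,\qquad\leftarrow\mathit{not}\,s.
\end{aligned}$$
*If $\mathcal U_0\subseteq\mathcal H\setminus\mathcal B$, then $P_3$ is faithful.*

*Proof.* Write $P=P_3(F)$ and $Y_g=[g]\cup S\cup\{a\}$. Regardless of $F$, we have $Y\models P$ iff $Y\cap\mathcal U_0=Y_g$ for some assignment $g$. For such a $Y$, a set $X\subseteq Y$ satisfies $P^Y$ iff $X\cap\mathcal U_0$ has one of the following forms:

1. $Y_g$;
2. $[g]$, provided that $g\not\models F$;
3. $[g]\cup\{a\}\cup T$, where $T\subseteq S\setminus\{s\}$ contains $w$ or $\bar w$ for each $w\in W$, and $[g]\cup T$ includes no $[\neg C]$ with $C\in\Theta$.

Indeed, the three forms correspond to the cases $s\in X$, $a\notin X$, and $a\in X$ with $s\notin X$. Sets of the third form do not depend on $F$. They exist iff $g\notin G$.

For (a), let $F'$ agree with $F$ on $G$, put $P'=P_3(F')$, and let $R\in\mathcal C_{\langle\mathcal H,\mathcal B\rangle}$. The programs $P\cup R$ and $P'\cup R$ have the same models. Let $Y$ be one of them, with $Y\cap\mathcal U_0=Y_g$, and suppose $X\subset Y$ satisfies $(P\cup R)^Y$. By symmetry, it suffices to find a proper subset of $Y$ satisfying $(P'\cup R)^Y$.

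If $X$ itself does not qualify, then $X\cap\mathcal U_0=[g]$, $g\not\models F$, and $g\models F'$. Hence $g\notin G$. We can therefore add atoms of $\mathcal U_0$ to $X$ to obtain a set $X'\subset Y$ whose restriction to $\mathcal U_0$ has the third form. Then $X'\models(P')^Y$. The added atoms are outside $\mathcal B$, so $X\preceq X'$, and $X'\models R^Y$ by (1).

For (b), let $Q\equiv_{\langle\mathcal H,\mathcal B\rangle}P$ and $g\in G$. Every subset of $\mathcal U_0$ is an admissible context of facts.

If $g\models F$, then $Y_g$ is an answer set of $P$ and thus of $Q$. Hence $[g]\not\models Q^{Y_g}$.

If $g\not\models F$, then $[g]$ is the only proper subset of $Y_g$ satisfying $P^{Y_g}$. From $Y_g\in\mathcal{AS}(P\cup Y_g)$ we get $Y_g\models Q$. From $Y_g\notin\mathcal{AS}(P\cup[g])$ we then get a model $X$ of $Q^{Y_g}$ with $[g]\subseteq X\subset Y_g$. So $Y_g$ is not an answer set of $Q\cup X$, and hence not of $P\cup X$. This forces $X=[g]$, and thus $[g]\models Q^{Y_g}$.

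Lemma 4 now applies with $X_0=\emptyset$ and $Y_0=S\cup\{a\}$. ∎

### 4.4 The Classification

**Theorem 1.** *Fix any scheme.*

1. *Minimization of normal programs is complete and gap-hard for $\Sigma^P_2$. Minimization of positive programs and of disjunctive programs is gap-hard for $\Sigma^P_2$.*
2. *Minimization of disjunctive programs is $\Sigma^P_2$-complete if $d(n)=O(\log n)$. It is complete and gap-hard for $\Sigma^P_3$ if $d(n)\ge n^\delta$ for some $\delta>0$ and all large $n$.*
3. *Item 2 holds for positive programs with $h(n)$ in place of $d(n)$.*

*Proof.* Proposition 2 gives membership. For hardness, compute $V$, $F$, and $\Theta$ by Lemma 3, and choose a universe and a faithful translation as follows.

For $k=1$, let $n$ be the number of atoms needed by $P_1$. Use $P_1$ or its normal variant.

For $k=2$, let $n_0$ be the number of atoms needed by $P_2$, which is also the number needed by $P_3$. In Item 3, choose a small $n$ with $h(n)\ge n_0$, and build $P_2$ on atoms outside $\mathcal H_n$. In Item 2, choose a small $n$ with $d(n)\ge2n_0$. Since
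$$\mathcal U_n\setminus(\mathcal H_n\cap\mathcal B_n)=(\mathcal U_n\setminus\mathcal H_n)\cup(\mathcal H_n\setminus\mathcal B_n),$$
one of the two sets on the right has at least $n_0$ atoms. Build $P_2$ on the first set or $P_3$ on the second.

Let $P(F)$ be the resulting program and $N$ its size. There is an exponent $e$, independent of $c$, such that $\ell^e$ bounds $n$, the size of the part not depending on $F$, and the size of the rule for any term over $V$. Thus
$$\ell^c\le N\le(\ell^c+1)\,\ell^e\le\ell^{c+e+1}.$$
Given $\varepsilon$, fix $c\ge(e+2)/\varepsilon$. The reduction runs in polynomial time, and $2\le n\le N^\varepsilon$.

If $I\in L$, some $F'$ with at most $2^c$ terms agrees with $F$ on $G$. By faithfulness, $P(F')$ is equivalent to $P(F)$. It belongs to the same class of programs, and
$$\|P(F')\|\le(2^c+1)\,\ell^e\le\ell^{e+2}\le N^\varepsilon.$$

If $I\notin L$, every equivalent program has at least $\ell^c$ rules. Since $(c+e+1)(1-\varepsilon)\le c$, this is at least $N^{1-\varepsilon}$. ∎

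## 5 Special Cases

### 5.1 Strong, Uniform, and Ordinary Equivalence

For these three notions, the pair $(d(n),h(n))$ equals $(0,0)$, $(n,0)$, and $(n,n)$, respectively. Theorem 1 therefore specializes as follows.

**Corollary 1.** *Minimization is complete and gap-hard for $\Sigma^P_3$ for disjunctive programs under uniform or ordinary equivalence, and for positive programs under ordinary equivalence. For all other combinations of these three notions with disjunctive, positive, or normal programs, it is complete and gap-hard for $\Sigma^P_2$.*

Lemma 5 gives more at the second level. In the positive instances of that reduction, the small program is *strongly* equivalent to the input. In the negative instances, even *ordinarily* equivalent programs must be large.

### 5.2 Classical Normal Forms and Horn Programs

**Corollary 2.** *For every $0<\varepsilon<1/2$, it is $\Sigma^P_2$-hard to distinguish DNFs with $N$ literals that have a logically equivalent DNF with at most $N^\varepsilon$ literals from those whose logically equivalent DNFs all have at least $N^{1-\varepsilon}$ terms.*

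*Proof.* Read the positive program $P_1(F)$ from the proof of Theorem 1 as a CNF. It is satisfiable. If $I\in L$, the program $P_1(F')$ has the same classical models. If $I\notin L$, every logically equivalent CNF is a positive program with the same answer sets, so the lower bound applies to it. Negation turns these CNFs into DNFs. ∎

For Horn programs with $\mathcal H=\mathcal U$, equivalence is logical equivalence by Proposition 1, so minimization is in $\mathrm{NP}$. Restricting the head alphabet raises the complexity.

**Proposition 3.** *When the alphabets are part of the input, minimization of Horn programs is complete and gap-hard for $\Sigma^P_2$.*

*Proof.* Membership follows as for normal programs. For hardness, let $k=1$ and $\mathcal H=\{v,\bar v\mid v\in V\}$, and let $\mathcal B$ be arbitrary. Take further atoms $\Delta=\{d_v\mid v\in V\}$. Let $P_4(F)$ consist of
$$\leftarrow v,\bar v;\qquad d_v\leftarrow v;\qquad d_v\leftarrow\bar v;\qquad\leftarrow[\neg C];\qquad a\leftarrow\Delta,[t]$$
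for $v\in V$, $C\in\Theta$, and $t\in F$.

The $\mathcal H$-total models arise by taking a set $J\subseteq\mathcal H$ that satisfies the rules with empty head and closing it under the other rules. The closure contains $a$ iff $J=[g]$ for some $g\in G$ with $g\models F$. Proposition 1 gives Condition (a) of Definition 4.

For $g\in G$, the answer set of $P_4(F)\cup[g]$ is $[g]\cup\Delta\cup\{a\}$ if $g\models F$, and $[g]\cup\Delta$ otherwise. Lemma 4 with $X_0=\Delta$ and $Y_0=\Delta\cup\{a\}$ gives (b). The size calculation of Theorem 1 completes the proof. ∎

## 6 Discussion

We now consider optimizers that may call an equivalence checker, or any other oracle in $\Sigma^P_2$. By an *optimizer* we mean a randomized algorithm that runs in expected polynomial time and always returns a program equivalent to its input.

**Corollary 3.** *Fix $r\ge1$, $\gamma>0$, and a minimization problem that is gap-hard for $\Sigma^P_{k+1}$. Suppose an optimizer with a $\Sigma^P_k$ oracle returns, on all its instances, a program of size at most*
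$$(\mathrm{opt}(P)+n)^r\,\|P\|^{1-\gamma}.$$
*Then $\Sigma^P_{k+1}=\Pi^P_{k+1}$. This applies with $k=2$ to disjunctive programs under uniform or ordinary equivalence, and with $k=1$ under every scheme.*

*Proof.* Choose $0<\varepsilon<1/2$ with $(2r+1)\varepsilon<\gamma$, and run the optimizer on the instance from Definition 3. If $I\in L$, the output has size at most $N^{2r\varepsilon+1-\gamma}<N^{1-\varepsilon}$. Otherwise its size is at least $N^{1-\varepsilon}$. Hence $\Sigma^P_{k+1}\subseteq\mathrm{ZPP}^{\Sigma^P_k}\subseteq\Pi^P_{k+1}$. ∎

The picture changes if the output may contain new atoms that are projected away, in the sense of Eiter et al. (2005). We combine Lemma 1 with the majority-vote learning algorithm of Bshouty et al. (1996).

We use the following result of Bellare et al. (2000), whose proof relativizes. Given a nonempty set of polynomial-length strings by a polynomial-time membership test, one can sample it uniformly in expected polynomial time with an $\mathrm{NP}$ oracle.

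**Theorem 2.** *There is a randomized algorithm with a $\Sigma^P_2$ oracle that, given $\mathcal U,\mathcal H,\mathcal B$, and $P$, runs in expected polynomial time and always returns a disjunctive program $Q$ over $\mathcal U$ and new atoms such that*
$$\|Q\|=O\big(n(\mathrm{opt}(P)+n)\big)$$
*and, for every $R\in\mathcal C_{\langle\mathcal H,\mathcal B\rangle}$, intersection with $\mathcal U$ is a bijection from $\mathcal{AS}(Q\cup R)$ to $\mathcal{AS}(P\cup R)$. Here $\mathrm{opt}(P)$ is the optimum without new atoms. Under a scheme with $d(n)=O(\log n)$, an $\mathrm{NP}$ oracle suffices.*

*Proof.* We first find programs $Q_1,\dots,Q_M$ over $\mathcal U$, with $M=16n+1$ and each of size at most $\mathrm{opt}(P)$, such that $P$ blocks a pair iff a majority of them do.

Try the size bounds $K=0,1,2,\dots$ in turn, maintaining a list of test pairs. Let $\mathcal V$ be the set of programs of size at most $K$, each with one fixed encoding, that block the same test pairs as $P$. Blocking is in $\mathrm{NP}$, so membership in $\mathcal V$ is in $\mathrm P^{\mathrm{NP}}$. With the oracle we can thus test whether $\mathcal V$ is empty, in which case we increase $K$.

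Otherwise, we draw $M$ independent uniform samples from $\mathcal V$. We use the oracle to search for a pair on which their majority differs from $P$. If there is none, we stop. If there is one, we add it to the list and repeat.

Consider a pair on which at least three quarters of $\mathcal V$ agree with $P$. By Hoeffding's inequality, the majority errs on it with probability at most $\exp(-M/8)$. There are $3^n$ pairs, and $3^n\exp(-M/8)\le1/2$. So, with probability at least $1/2$, a round either stops or removes a quarter of $\mathcal V$. Since $\log|\mathcal V|$ is polynomial, so is the expected number of rounds for each $K$. By Lemma 1, $\mathcal V$ never becomes empty for $K=\mathrm{opt}(P)$. If $d(n)=O(\log n)$, blocking is decidable in polynomial time, and all these steps need only an $\mathrm{NP}$ oracle.

Blocking by $Q_i$ is expressed by a circuit of size $O(K+n)$ with an existentially quantified input $Z$. Since majority is monotone, we obtain a CNF $\Phi(x,y,z)$ of size $O(n(K+n))$ with the following property. If $x$ and $y$ are the characteristic vectors of $X\subseteq Y$, then $P$ blocks $(X,Y)$ iff $\Phi(x,y,z)$ holds for some $z$.

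Introduce two new atoms for each variable, as in Section 4.3, and a new atom $f$. Let $Q$ consist of the following rules, where $u$ ranges over $\mathcal U$, $v$ over the variables in $x$ and $z$, and $C$ over the clauses of $\Phi$:
$$\begin{array}{lll}
\bar y_u\leftarrow\mathit{not}\,u,&y_u\leftarrow\mathit{not}\,\bar y_u,&\\
v\vee\bar v\leftarrow,&v\leftarrow f,&\bar v\leftarrow f,\\
u\leftarrow x_u,y_u,&f\leftarrow u,\bar x_u,&f\leftarrow x_u,\bar y_u,\\
f\leftarrow[\neg C],&\leftarrow\mathit{not}\,f.&
\end{array}$$

An answer set of $Q\cup R$ is determined by its part $Y\subseteq\mathcal U$. It must be the set $Y^*$ consisting of $Y$, the $y$-atoms encoding $Y$, all $x$- and $z$-atoms, and $f$. This set always satisfies $Q$, and it satisfies $R$ iff $Y$ does.

Let $X^*\subseteq Y^*$ satisfy $Q^{Y^*}$. It contains the $y$-atoms encoding $Y$. If $f\in X^*$, then $X^*=Y^*$. If $f\notin X^*$, the disjunctions and the third row force the $x$-atoms of $X^*$ to encode $X=X^*\cap\mathcal U$. Its $z$-atoms then include an assignment that satisfies $\Phi$, so $P$ blocks $(X,Y)$. Conversely, a blocked pair $(X,Y)$ and a satisfying $z$ yield such a model $X^*$ without $f$.

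Thus $Y^*\in\mathcal{AS}(Q\cup R)$ iff $Y\models R$ and $P$ blocks no pair $(X,Y)$ with $X\models R^Y$. By Lemma 1, this means $Y\in\mathcal{AS}(P\cup R)$. ∎

## 7 Conclusion

We have determined the complexity of minimizing propositional programs under $\langle\mathcal H,\mathcal B\rangle$-equivalence. Table 1 lists the principal cases. In each of them, approximation within $N^{1-\varepsilon}$ is hard for the same class as exact minimization.

| Programs | Strong | Uniform | Ordinary | Alphabets in the input |
|---|---|---|---|---|
| disjunctive | $\Sigma^P_2$ | $\Sigma^P_3$ | $\Sigma^P_3$ | $\Sigma^P_3$ |
| positive | $\Sigma^P_2$ | $\Sigma^P_2$ | $\Sigma^P_3$ | $\Sigma^P_3$ |
| normal | $\Sigma^P_2$ | $\Sigma^P_2$ | $\Sigma^P_2$ | $\Sigma^P_2$ |

*Table 1. Minimization is complete and gap-hard for the class shown.*

Corollary 3 and Theorem 2 also show a use of auxiliary atoms that goes beyond succinctness. Even when a small equivalent program exists over the original atoms, an optimizer may need new atoms to find any small program, unless the polynomial hierarchy collapses.

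Three questions remain open. Theorem 1 does not give the exact complexity for disjunctive programs when $d(n)$ lies strictly between logarithmic and polynomial growth. Theorem 2 returns disjunctive programs, and we do not know whether normality can be preserved. Finally, our lower bounds do not apply when hidden atoms are allowed, so the complexity of exact minimization under projection is still to be determined.
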